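# A Complexity Dichotomy for Placing Green Bridges with Costs and Cycle Habitats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green bridges let animals cross the roads that cut through their habitats. In a standard model, one seeks a cheapest edge set of a graph that connects each of several vertex sets, the habitats, internally. Herkenrath, Fluschnik, Grothe, and Kellerhals proved this NP-hard for habitats inducing cycles. We determine the complexity for every set of allowed cycle lengths and every bound on the maximum degree, on general and on planar graphs. For example, at maximum degree three the problem is polynomial-time solvable for cycles of length at most five and NP-hard for each larger length. On planar graphs of maximum degree three, hardness starts at length seven. The same classification holds for unit costs if single edges are also allowed as habitats. For unit costs and cycles of one fixed length only, we decide all but six cases.

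## 1 Introduction

Roads split the range of a species into patches, and wildlife crossings (*green bridges*) can join them again. Crossings are expensive, so each should serve many species. Fluschnik and Kellerhals [2] model patches as vertices and possible crossings as edges. With costs, their problem is as follows.

**Problem 1** (1-Reach Green Bridges Placement with Costs, 1-Reach GBP-C).
**Input:** A graph $G=(V,E)$, positive integer edge costs, a family of *habitats* $H\subseteq V$ with $|H|\ge 2$, and a budget $k$.
**Question:** Does some $F\subseteq E$ of cost at most $k$ contain a spanning tree of $G[H]$ for every habitat $H$?

The unit-cost case is called 1-Reach GBP. For a nonempty set $L\subseteq\{3,4,\dots\}$, an *$L$-instance* is one in which each habitat induces a single edge ($P_2$) or a cycle with length in $L$. It is *pure* if no habitat induces a $P_2$.

The main theorem of Herkenrath et al. [4, Theorem 1] states that 1-Reach GBP is NP-hard on pure $\{\ell\}$-instances for each $\ell\ge3$. On sparse graphs it gives hardness

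- for each length $\ell\ge4$ at maximum degree four (ten for pure instances);
- for each length $\ell\ge4$ other than five on planar graphs of unbounded degree;
- for cycles of unbounded length on planar graphs of maximum degree three (nine for pure instances).

It does not cover planarity, bounded degree, and bounded length together. The authors leave fixed lengths at maximum degree three as an open problem.

**Our contributions.** We replace these bounds by exact thresholds.

| $\ell$ | 3 | 4 | 5 | 6 | 7, 8 | $\ge9$ |
|---|---|---|---|---|---|---|
| $\delta(\ell)$, all graphs | 5 | 4 | 4 | 3 | 3 | 3 |
| $\delta(\ell)$, planar graphs | P | 5 | 4 | 4 | 3 | 3 |
| $\delta^*(\ell)$, all graphs | 6 | 5 | 4 | 4 | 3 | 3 |
| $\delta^*(\ell)$, planar graphs | P | 5 | 5 | 4 | 4 | 3 |

*Table 1: $\delta$ is the exact degree threshold. $\delta^*$ is the degree at which we prove hardness for pure unit-cost instances. "P" means polynomial time without any degree bound. We put $\delta(\infty)=3$.*

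For every $L$, we show that 1-Reach GBP-C on $L$-instances of maximum degree at most $\Delta$ is NP-complete if $\Delta\ge\delta(\sup L)$, and polynomial-time solvable otherwise (Corollary 2). Hardness at the threshold holds for unit costs, and it holds for pure instances. If both restrictions are imposed at once, we need at most one more unit of degree. In particular, pure unit-cost instances are hard on planar graphs of maximum degree three for every fixed $\ell\ge9$. This strengthens all three items above, covers the missing length five, and settles the open problem.

**Further related work.** The values of $\delta$ for $\ell=3$ are due to Wallisch, Fluschnik, and Kellerhals [9]. They require diameter at most two, which equals connectivity for habitats of size at most three. We include short proofs of these cases for completeness. Ellmies and Fluschnik [1] give partial dichotomies when habitats must be 2-connected. In both models, a habitat inducing a cycle of length at least four simply forces all its edges, so these works do not address the other columns of Table 1.

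Our algorithms build on the reduction to matching in [4]. A related reduction for triangles in planar graphs appears in [5].

## 2 Preliminaries

**Graph Theory.** We write paths and cycles as words of vertices. The independence number of a graph $X$ is $\alpha(X)$, and MWIS stands for Maximum-Weight Independent Set. Habitats are assumed distinct.

An edge that is itself a habitat is *forced*. From now on, "habitat" refers to the cycle habitats, and we identify each with its cycle. Two edges *conflict* if they lie on a common habitat. The *conflict graph* $X$ has vertex set $E$ and joins conflicting edges.

**Basic Observations.** A cycle stays connected exactly when it loses at most one edge. This gives the following.

**Observation 1.** *A set $F\subseteq E$ is feasible if and only if $E\setminus F$ is independent in $X$ and contains no forced edge.*

It therefore suffices to solve MWIS on $X$, where forced edges have weight zero and all other edges are weighted by their cost. The next observation is the idea behind [4, Theorem 2].

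**Observation 2.** *Consider weighted elements and a family of sets, with each element in at most two sets. A heaviest selection of elements that meets each set at most once can be found in polynomial time.*

*Proof.* View the sets as vertices and the elements as edges. An element in fewer than two sets gets new end vertices. Now compute a maximum-weight matching [3]. ∎

## 3 Lower Bounds

**Theorem 1.** *Fix $\ell\ge3$. The following problems are NP-hard, with $\delta$ and $\delta^*$ as in Table 1. For $\ell\ge4$ they are also NP-hard on planar graphs, with the planar values of $\delta$ and $\delta^*$.*

*(i) 1-Reach GBP on $\{\ell\}$-instances of maximum degree at most $\delta(\ell)$.*

*(ii) 1-Reach GBP-C on pure $\{\ell\}$-instances of maximum degree at most $\delta(\ell)$, with only two, polynomially bounded, cost values.*

*(iii) 1-Reach GBP on pure $\{\ell\}$-instances of maximum degree at most $\delta^*(\ell)$.*

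All reductions start from the following problem, which Mohar [6] proved NP-hard in its vertex cover form.

**Problem 2** (Planar Cubic Independent Set).
**Input:** A 2-connected cubic planar graph $G_0$ and an integer $k_0$.
**Question:** Is $\alpha(G_0)\ge k_0$?

**Constructions.** We realize a subdivision of $G_0$ inside the conflict graph. Each vertex of $G_0$ is represented by a junction.

**Definition 1.** A *junction* is a graph with a list of induced $\ell$-cycles, the *cells*, and three sequences of edges, the *legs*. The legs begin with the same edge, the *center*, and are otherwise disjoint. Their edges are called *free*, and the last edge of each leg is its *port*. Each cell must contain exactly two free edges, and the pairs arising in this way must be exactly the consecutive pairs in the legs.

**Construction 1.** Take a copy of a junction for each vertex of $G_0$, and assign its legs to the three incident edges. For each edge of $G_0$, join the two corresponding ports by a *strip*.

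- For $\ell\ge4$, take a ladder with three or four squares whose end rungs are the two ports. In each square, replace the two rail edges by paths of lengths $\lfloor\ell/2\rfloor-1$ and $\lceil\ell/2\rceil-1$. The resulting $\ell$-cycles are cells, and the rungs are free. For an end $x$ of a port, $x^+$ denotes its neighbor on the rail.
- For $\ell=3$, take vertices $r_1,\dots,r_h$ with $h\in\{6,7\}$ and cells $r_ir_{i+1}r_{i+2}$. The edges $r_ir_{i+1}$ are free. The ports are identified with $r_1r_2$ and $r_hr_{h-1}$, with their ends in the order written below.

The two legs and the strip give a path of consecutively conflicting free edges between two centers. Choose the size of the strip so that this path has odd length. The habitats are the cells. ⋄

For part (iii), we must make it optimal to keep the non-free edges without using costs or forced edges. The crowns of [4] serve this purpose but raise degrees considerably. We use single cycles that may overlap.

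**Definition 2.** To *guard* an induced path $Q$ is to join its ends by a new path of length $\ell-|E(Q)|$, its *ear*, and to add the resulting cycle as a habitat, called a *guard*. To *merge* ears at a common end is to identify their first edges there.

**Construction 2.** Let $\Delta$ be the degree bound stated with the junction. After Construction 1, guard the paths listed for the junction in every copy. Then treat the strips as follows.

- For $\ell=3$, guard each edge $r_ir_{i+2}$.
- For $\ell\ge4$, take each rail without its two end vertices, cut it at all vertices that have degree less than $\Delta$ in Construction 1, and guard the pieces. At each inner vertex of a rail, merge all ears that start there. If $\Delta=3$, do the same at all other vertices.

A non-free edge that lies in no guard is *loose*. ⋄

We use nine junctions, with vertex names local to each. Except for J3, each is the union of its cells. If the listed cells have length $\ell_0<\ell$, subdivide every *marked* edge $\ell-\ell_0$ times, also within the guarded paths. Where edges are marked, each cell contains exactly one of them.

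**J1** ($\ell=3$, $\Delta=5$).
- Cells: $uva,\ uvb,\ uvc,\ uax,\ ucx,\ vby,\ axe,\ cxf$.
- Legs: $(uv,ua,ax,ae)$, $(uv,uc,cx,cf)$, $(uv,vb,by)$.

**J2** ($\ell=3$, $\Delta=6$).
- Cells: those of J1, together with $aew$ and $xfg$.
- Legs: $(uv,ua,ax,ae,ew)$, $(uv,uc,cx,xf,fg)$, $(uv,vb,by)$.
- Guarded: $vaw,\ cvy,\ exg,\ ub,\ cf$. Loose: $ux$.

**J3** ($\ell\in\{4,5\}$, $\Delta=4$). This is a single edge $uv$ without cells, and all three legs equal $(uv)$. It essentially reproduces [4, Construction 3]. Let $u_i,v_i$ be the neighbors of $u,v$ on the rails of the $i$-th strip.
- Guarded, for $\ell=5$ only: $u_1uu_2,\ u_2uu_3,\ v_1vv_2,\ v_2vv_3$. No edge is loose.

**J4** ($\ell\in\{6,7,8\}$, $\Delta=3$).
- Cells: $uvcxx'a,\ uvdyy'a,\ uvdzz'b$. Marked: $x'a,\ dy,\ dz$.
- Legs: $(uv,xx')$, $(uv,yy')$, $(uv,zz')$.
- Guarded, for $\ell\ge7$ only: let $m$ be the neighbor of $a$ on the subdivided edge $x'a$, and $n$ the neighbor of $d$ on the subdivided edge $dz$. Guard
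$$maub,\quad m\cdots x'x'^+,\quad may'y'^+,\quad bz'z'^+,$$
$$ndvc,\quad n\cdots zz^+,\quad nd\cdots yy^+,\quad cxx^+.$$
For the first two ears in each row, also identify their second edges, counted from $m$ and $n$ respectively. No edge is loose.

**J5** ($\ell\in\{4,5\}$, $\Delta=5$, planar).
- Cells: $paqt,\ psqb,\ pazs,\ paxc,\ qaxd,\ qbyd,\ cxx'c',\ xdd'x'',\ dyy'd''$.
- Marked: $pt,\ qs,\ az,\ ax,\ by,\ cc',\ xx'',\ yy'$.
- Legs: $(pa,xc,x'c')$, $(pa,qa,xd,d'x'')$, $(pa,ps,qb,yd,y'd'')$.
- Outer cycle: $pcc'x'xx''d'dd''y'yb$.
- Guarded inside: $tpb,\ sqt,\ azs$.
- Guarded outside: $c'c,\ cpb,\ by,\ yy',\ x'xx'',\ d'dd''$, and $ww^+$ for each of the six port ends $w$. Merge the ears of $cpb$ and $by$ at $b$.
- Loose: $qd$ and $ax$ (both halves of $ax$ if $\ell=5$).

**J6** ($\ell=5$, $\Delta=4$, planar).
- Cells: $paqs'p',\ p'a'qsp,\ cpp'c'z,\ cpaxy,\ c'p'a'x'y'$.
- Legs: $(pp',cz)$, $(pp',pa,xy)$, $(pp',p'a',x'y')$.
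- Outer cycle: $zcyxaqa'x'y'c'$.

**J7** ($\ell\ge6$, $\Delta=4$, planar).
- Cells: $paqq's'p',\ p'a'q'qsp$. Marked: $ps,\ p's'$.
- Legs: $(pp')$, $(pp',aq)$, $(pp',a'q')$.
- Outer cycle: $paqq'a'p'$.
- Guarded inside: $aps,\ a'p's',\ sqq's'$.
- Guarded outside: $p^+paa^+,\ q^+qq'q'^+,\ p'^+p'a'a'^+$. No edge is loose.

**J8** ($\ell\ge7$, $\Delta=3$, planar).
- Cells: $pabqq's'p',\ p'a'b'q'qsp,\ capp'a'c'z,\ cabexyg,\ c'a'b'e'x'y'g',\ zcghuu'h'$.
- Marked: $ps,\ p's',\ c'z,\ ex,\ e'x',\ gh$.
- Legs: $(pp',cz,uu')$, $(pp',ab,xy)$, $(pp',a'b',x'y')$.
- Outer cycle: $zh'u'uhgyxebqq'b'e'x'y'g'c'$.

**J9** ($\ell\ge9$, $\Delta=3$, planar).
- Cells: $pambqq't's'p',\ p'a'm'b'q'qtsp,\ capp'a'c'uvz,\ cambexyfg,\ c'a'm'b'e'x'y'f'g'$.
- Marked: $ps,\ p's',\ uv,\ fg,\ f'g'$.
- Legs: $(pp',vz)$, $(pp',mb,xy)$, $(pp',m'b',x'y')$.
- Outer cycle: $zcgfyxebqq'b'e'x'y'f'g'c'uv$.
- Guarded inside: $mapst,\ m'a'p's't',\ stqq't's'$.
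- Guarded outside: $z^+zcg,\ gfyy^+,\ x^+xe,\ ebqq'b'e',\ e'x'x'^+,\ y'^+y'f'g',\ g'c'u,\ uvv^+$.
- Loose: $ca,\ c'a'$.

**Correctness.** The following facts can be read off the lists. Each junction satisfies Definition 1. Guarded paths are induced and contain no free edge. No guarded path contains both ends of another. The loose edges are exactly those listed.

**Lemma 1.** *For each junction, Construction 1 yields a graph of maximum degree at most $\Delta$ in which all habitats are induced $\ell$-cycles. For J5–J9 the graph can be chosen planar. Where guarded paths are listed, the same holds for Construction 2, and each guard has a private edge, that is, one in no other habitat.*

*Proof.* *Degrees.* For $\ell\ge4$, a strip adds one edge at each port end, and its other vertices have degree at most three. For $\ell=3$, it adds one edge at the first port end and two at the second, and its other vertices have degree at most four. Comparing with the lists gives the bound for Construction 1.

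In Construction 2, inner strip vertices keep degree at most $\Delta$. Vertices created by ears have degree at most three, or four in J3. In J4 this uses the additional identifications. The junction vertices behave as follows.

- In J2, the vertices $u,v,c,x$ reach degree six and $a$ reaches five. Without the strips, the ends of each port have degrees four and three. A guarded strip adds two and three.
- In J3, no ear starts at $u$ or $v$.
- In J4 and J9, ears start only at vertices of degree two and are merged there.
- In J5, no ear starts at $p,q,x,d,z$. Vertex $a$ has degree four and gets one ear. The vertices $s,t,c,y$ and the port ends have degree at most three and get two ears each. Vertex $b$ has degree three and gets three ears, two of which are merged.
- In J7, the vertices $a,a'$ have degree three and get one ear each, and $s,s'$ have degree two and get two each.

*Private edges.* Ears merged at both ends have length at least three. The ears with an additional identification in J4 have length at least four. Ears merged at one end have length at least two. So every ear keeps an edge of its own.

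*Inducedness.* Triangles are always induced, so let $\ell\ge4$. Strips add no chords to cells. Every ear edge has a new end, so ears add none either. A chord of the guard of $Q$ would lie on the ear of another path $Q'$. That ear meets the guard of $Q$ only in segments beginning at the ends of $Q'$. The chord would join two such segments, so $Q$ would contain both ends of $Q'$. This does not occur.

*Planarity.* In J5, the first two cells form a $K_{2,4}$. Draw its middle vertices in the order $a,s,t,b$, and put $z$ in the face $paqs$. In J6–J9, the first two cells consist of their shared parts and four paths. Draw these paths side by side, with those through $a$ and $a'$ outermost. In all five junctions, each remaining cell, taken in the listed order, adds a path in the outer face. This yields the stated outer cycle, on which the three ports are disjoint.

Now draw the junctions in discs around the vertices of a plane embedding of $G_0$, and draw the strips without twists along its edges. The ears of the three inside paths go into three different inner faces of their junction. All other guarded paths partition the boundaries of the faces inherited from $G_0$, and we draw their ears alongside them in these faces. Only ears of consecutive paths are merged, which preserves planarity. ∎

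Let $Y$ be the subgraph of $X$ induced by the free edges. It arises from $G_0$ by replacing each edge by a path of odd length. Subdividing an edge twice raises the independence number by exactly one [7]. Hence, with $k_1=k_0+(|V(Y)|-|V(G_0)|)/2$,
$$\alpha(G_0)\ge k_0\iff\alpha(Y)\ge k_1.\tag{1}$$

*Proof of Theorem 1(i) and (ii).* Apply Construction 1. For general graphs, use J1 if $\ell=3$, J3 if $\ell\in\{4,5\}$, J4 if $\ell=6$, and J8 if $\ell\ge7$. For planar graphs, use J5, J6, J7, and J8 for $\ell=4$, $5$, $6$, and $\ell\ge7$, respectively.

For (i), force every non-free edge. By Observation 1, the optimum is $|E|-\alpha(Y)$.

For (ii), give the free edges cost $M=|E|+1$ and all other edges cost one. Then $X$ has an independent set of cost at least $Mk_1$ if and only if $\alpha(Y)\ge k_1$.

In both cases, (1) and Lemma 1 complete the proof. ∎

*Proof of Theorem 1(iii).* Apply Construction 2. For planar graphs, use J5 if $\ell\in\{4,5\}$, J7 if $\ell\in\{6,7,8\}$, and J9 if $\ell\ge9$. For general graphs, use J2 if $\ell=3$, J3 if $\ell=5$, J4 if $\ell\in\{7,8\}$, and the planar choice otherwise.

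Let $\gamma$ be the number of guards. By (1) and Observation 1, it suffices to show that $\alpha(X)=\gamma+\alpha(Y)$. Adding one private edge per guard to an independent set of $Y$ gives "$\ge$".

Conversely, let $D$ be a maximum independent set of $X$. At most $\gamma$ of its edges lie in guards. Replace these by one private edge per guard. The set remains independent and maximum, and all its other edges are free or loose. We now exchange loose edges for free ones.

- *J2.* Suppose $ux\in D$. It is then the only edge of $D$ in $uax$ and $ucx$. The unguarded edges of $uva$ and $uvc$ are $uv,ua,uc$. If $uv\notin D$, replace $ux$ by $ua$. Otherwise replace $ux$ and $uv$ by $ua$ and $uc$.
- *J5.* The edge $qa$ lies only in $qaxd$ and $paqt$, and the only other unguarded edge of $paqt$ is $pa$. So if $pa\notin D$, a loose edge of $D$ can be replaced by $qa$. If $pa\in D$, the loose edge must be $qd$, and $ps\notin D$. Replace $qd$ by $qb$. This is possible because $qb$ lies only in $qbyd$ and $psqb$, and the only other unguarded edge of $psqb$ is $ps$.
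- *J9.* If $ca\in D$, then $pp'\notin D$. The edge $mb$ lies only in $cambexyfg$ and in the first cell, whose only other unguarded edge is $pp'$. Replace $ca$ by $mb$. Treat $c'a'$ in the same way.

Each exchange preserves size and independence. In the end, $D$ consists of $\gamma$ private edges and an independent set of $Y$. ∎

## 4 Upper Bounds

We now show that the thresholds $\delta(\ell)$ cannot be lowered unless P = NP.

**Theorem 2.** *1-Reach GBP-C is polynomial-time solvable on $\{3,\dots,\ell\}$-instances of maximum degree at most $\Delta$ in each of these cases:*

*(i) $(\ell,\Delta)=(3,4)$;*

*(ii) $G$ is planar, $\ell=3$, and the degree is unbounded;*

*(iii) $G$ is planar and $(\ell,\Delta)\in\{(4,4),(6,3)\}$;*

*(iv) $(\ell,\Delta)=(5,3)$.*

Cases (i) and (ii) were first proved in [9].

### 4.1 General tools for cycle habitats

An *atom* is a set $A\subseteq E$ such that $X[A\setminus Q]$ is connected or empty for every clique $Q$ of $X$, including $Q=\emptyset$. Tarjan [8] showed that MWIS on a graph reduces in polynomial time to polynomially many instances of MWIS on induced subgraphs of its atoms, with modified weights. We call $A$ *easy* if we can solve MWIS in polynomial time on all induced subgraphs of $X[A]$, for arbitrary weights. So it suffices to show that all atoms are easy.

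The *boundary* of $U\subseteq E$ is the set of vertices incident with edges of both $U$ and $E\setminus U$.

**Lemma 2.** *Let $\ell\le6$ and $\Delta\le4$. Let $\emptyset=U_0\subseteq\dots\subseteq U_t\subseteq E$ be such that each step adds at most 16 edges and each of $U_0,\dots,U_{t-1}$ has at most eight boundary vertices. Then $X[U_t]$ has pathwidth bounded by an absolute constant. In particular, every subset of $U_t$ is easy.*

*Proof.* Let the $i$-th bag consist of $U_i\setminus U_{i-1}$ and of those edges in $U_{i-1}$ that conflict with an edge outside $U_{i-1}$. These bags form a path decomposition. An edge of the second kind lies on a habitat through a boundary vertex of $U_{i-1}$. Since lengths and degrees are bounded, there are boundedly many such edges. The standard dynamic program on a path decomposition then solves MWIS. ∎

If $G$ is planar, fix an embedding in the sphere. Each habitat bounds two open discs, its *sides*. A habitat $H$ *crosses* $H'$ if it has edges in both sides of $H'$. The next lemma extends the treatment of nested triangles in [9].

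**Lemma 3.** *Let $G$ be plane and let $A$ be an atom. If no habitat meeting $A$ crosses another habitat meeting $A$, then $A$ is easy.*

*Proof.* For each inclusion-maximal nonempty set of the form $E(H)\cap A$, choose one habitat $H$. The chosen habitats account for all conflicts within $A$. By Observation 2, it suffices to show that each edge of $A$ lies on at most two of them.

Let $H$ be chosen. Since $E(H)$ is a clique, $X[A\setminus E(H)]$ is connected or empty. A conflict between edges of $A$ in opposite sides of $H$ would give a crossing. So $H$ has a side $S_H$ containing no edge of $A$.

Suppose that $e\in A$ lies on three chosen habitats. For two of them, say $H$ and $H'$, the sides $S_H$ and $S_{H'}$ contain the same face at $e$. By maximality, $H$ has an edge in $A\setminus E(H')$. This edge lies in the side of $H'$ other than $S_{H'}$. Since $H$ does not cross $H'$, it avoids $S_{H'}$. The set $S_{H'}$ is connected and meets $S_H$, so $S_{H'}\subseteq S_H$. By symmetry the two sides are equal. Hence $H=H'$, a contradiction. ∎

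This generalizes the algorithm for face habitats in [4].

**Corollary 1.** *On plane graphs whose habitats are single edges or pairwise non-crossing induced cycles, 1-Reach GBP-C is polynomial-time solvable, with no bound on lengths or degrees.*

We also need to know how short habitats can intersect.

**Lemma 4.** *Let $H,H'$ be distinct habitats. If $G$ is plane and $H$ crosses $H'$, then $H\cap H'$ has at least two components. Moreover, in any graph, if $H\cap H'$ has at least two components, then:*

*(a) Both habitats have length at least four. If both have length four, they share exactly two nonadjacent vertices.*

*(b) If $\Delta\le3$, both have length at least six. If both have length six, they share exactly two disjoint edges, separated on each cycle by two single vertices.*

*Proof.* Both cycles are induced, so $H\cap H'$ is the subgraph induced by their common vertices. If $H$ crosses $H'$, then $H$ has a vertex in each side, because $H'$ has no chord. Thus the common vertices form at least two paths on $H$.

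On either cycle, consecutive components of $H\cap H'$ are separated by at least one vertex. This gives (a). If $\Delta\le3$, two cycles through a vertex share an edge at that vertex. So each component has at least two vertices, which gives (b). ∎

### 4.2 The polynomial-time cases

**Triangles.**

*Proof of Theorem 2(i) and (ii).* Triangles cannot cross by Lemma 4, so (ii) follows from Corollary 1.

For (i), let $A$ be an atom. If every edge of $A$ lies on at most two habitats, Observation 2 applies. Otherwise some $uv\in A$ lies on triangles $uva$, $uvb$, $uvc$. Then $u$ and $v$ have no further neighbors. Let $U$ be the set of edges within $\{u,v,a,b,c\}$.

A triangle with edges both in and outside $U$ consists of two of $a,b,c$ and an outside vertex. At most one edge of $U$ lies on such triangles, since the common end of two such edges would have degree at least five. Deleting this edge, if it exists, leaves $X[A]$ connected. Hence $A\subseteq U$, and $|A|\le10$. ∎

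**Short cycles in planar graphs.** Here habitats may cross, but a crossing confines its atom to a part of bounded pathwidth.

*Proof of Theorem 2(iii).* Let $A$ be an atom. By Lemma 3, we may assume that two habitats $H,H'$ meeting $A$ cross. Let $K=H\cup H'$. By Lemma 4, $K$ is a $K_{2,4}$ if $(\ell,\Delta)=(4,4)$. If $(\ell,\Delta)=(6,3)$, it becomes a $K_{2,4}$ when the two shared edges are contracted. In both cases the shared vertices have degree $\Delta$ in $K$. Each of the four faces of $K$ is incident with exactly two of the four unshared vertices, and different faces give different pairs.

Call $R\subseteq E$ a *pocket* with distinct *terminals* $a,a'$ if

1. the boundary of $R$ is contained in $\{a,a'\}$,
2. each terminal is incident with at most $\Delta-2$ edges of $R$, and
3. no edge outside $R$ joins $a$ and $a'$.

The edges inside each face of $K$ form a pocket, possibly empty.

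A habitat with edges both in and outside a pocket $R$ consists of two $a$–$a'$ paths, one in $R$ and one outside. Call the first a *trace* of $R$. By condition 3, a trace has length at most $\ell-2$.

*Claim.* If $R$ has two distinct traces, then removing their edges from $R$ leaves a pocket, and at most six edges are removed.

To prove this, note first that $a$ and $a'$ are nonadjacent. Otherwise the edge $aa'$ would be the only trace, as habitats are induced.

If $(\ell,\Delta)=(4,4)$, the traces are therefore $aza'$ and $az'a'$. They use all edges of $R$ at $a$ and $a'$.

If $(\ell,\Delta)=(6,3)$, the terminals have unique edges $ab$ and $a'b'$ in $R$. If $b$ and $b'$ were equal or adjacent, the trace would again be unique. So the traces are $abzb'a'$ and $abz'b'a'$. They use all edges of $R$ at $a,a',b,b'$.

In both cases, all edges at $z$ and $z'$ belong to $R$. Two are removed at each of these vertices, and $zz'$ is not among the removed edges. Hence the rest of $R$ is a pocket with terminals $z,z'$. This proves the claim.

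Apply the claim repeatedly in each face of $K$, until the four remaining pockets $R_1,\dots,R_4$ have at most one trace each. Let $T_i$ be the edge set of the trace of $R_i$, or empty if there is none. Then $T_i$ is a clique of $X$, and edges in $R_i\setminus T_i$ conflict only with edges in $R_i$. The graph $X[A\setminus T_i]$ is connected and contains an edge of $K$. So $A$ avoids $R_i\setminus T_i$.

Thus $A$ is contained in the union of $E(K)$, the edges removed by the claim, and $T_1\cup\dots\cup T_4$. Build this union by starting with $E(K)$, adding the removed edges one application at a time, and adding all $T_i$ last. Each step adds at most 16 edges. Before the last step, the boundary always lies among the at most eight current terminals. By Lemma 2, $A$ is easy. ∎

**Cycles of length at most five at maximum degree three.** We group overlapping habitats so that each group can be replaced by a small matching gadget.

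*Proof of Theorem 2(iv).* While two unassigned habitats share at least two edges, start a *cluster* with them. Keep adding any unassigned habitat that has at least two edges in the union $K$ of the cluster, until there is none. When no further cluster can be started, each remaining habitat becomes a *singleton*. Clusters and singletons are the *groups*, ordered by their creation. We identify a group with the union of its habitats.

*Step 1: the shape of a cluster.* The following holds throughout the growth of $K$:

> (∗) All vertices have degree two or three in $K$. At most five have degree two, and none of these has two neighbors of degree two in $K$.

By Lemma 4(b), the first two habitats intersect in a path. Their union consists of three internally disjoint paths with common ends. The shared path has length at least two by assumption, and so do the other two, because habitats are induced. Hence all three have length at most three. The union has at most seven vertices, two of them of degree three. So (∗) holds initially.

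A later habitat brings at most three new edges. They form paths with distinct ends in $K$ and new inner vertices. Adding such a path raises its two ends from degree two to three and creates at most two vertices of degree two. This preserves (∗).

Boundary vertices of $E(K)$ have degree two in $K$. So $X[E(K)]$ has bounded pathwidth by Lemma 2. Call an edge of a finished cluster a *gate* if both its ends have degree two in the cluster. By (∗), a cluster has at most two gates, and they are disjoint.

*Step 2: how groups meet.* Habitats that share two edges end up in the same group. Among three habitats through an edge, two continue along the same edge at a given end. Hence every edge lies in at most two groups. Call it *shared* if it lies in two.

We claim that every shared edge of a cluster is one of its gates. Let $e$ lie in a group $K$ and a later group $K'$. We may assume that $K$ is a cluster, as otherwise both are singletons. A habitat of $K'$ through $e$ was not added to $K$, so $e$ is its only edge in $K$. Thus both ends of $e$ have an edge outside $K$, and $e$ is a gate of $K$.

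This applies to every common edge of $K$ and $K'$. Since gates are disjoint, the edges of $K$ adjacent to $e$ are not in $K'$. So both ends of $e$ also have degree two in $K'$, which proves the claim.

*Step 3: reduction to matching.* Consider a cluster with two shared edges $e,e'$. Let $x,y\in\{0,1\}$ indicate whether they belong to the independent set. Let $\varphi(x,y)$ be the largest weight of unshared edges of the cluster that can be added so that each of its habitats is met at most once. Put $\varphi(1,1)=-\infty$ if $e$ and $e'$ lie on a common habitat of the cluster. By Step 1, we can compute $\varphi$ in polynomial time.

The other three values are finite, so $\varphi$ is an affine function plus a term $d\cdot xy$ with $d\in\mathbb Z\cup\{-\infty\}$. Regard edges as weighted elements and habitats as sets. Delete the habitats and the unshared edges of the cluster, and insert the following.

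- If $d=-\infty$, insert the set $\{e,e'\}$.
- If $d\ge0$, insert an element $g$ of weight $d$ and the sets $\{e,g\}$ and $\{g,e'\}$. The best contribution of $g$ is $d(1-x)(1-y)$.
- If $-\infty<d<0$, insert elements $g,g'$ of weight $|d|$ and the sets $\{e,g\}$, $\{g,g'\}$, and $\{g',e'\}$. Their best contribution is $|d|(1-xy)$.

In each case, the gadget realizes $\varphi$ up to an affine function of $x$ and $y$. Absorb this function into the weights of $e,e'$ and an additive constant. If a cluster has fewer than two shared edges, its function $\varphi$ is affine and is absorbed without a gadget.

Once all clusters are replaced, each group contributes at most one set containing a given shared edge. So every element lies in at most two sets, and Observation 2 applies. ∎

At maximum degree two, every edge lies on at most one habitat, so Observation 2 applies for all lengths. Together with Theorems 1 and 2, this covers every case.

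**Corollary 2 (Dichotomy).** *Fix a nonempty set $L\subseteq\{3,4,\dots\}$ and $\Delta\in\mathbb N\cup\{\infty\}$. Consider 1-Reach GBP-C on $L$-instances of maximum degree at most $\Delta$, either on all graphs or on planar graphs. On planar graphs with $L=\{3\}$, it is polynomial-time solvable. In every other case, it is NP-complete if $\Delta\ge\delta(\sup L)$ and polynomial-time solvable otherwise. The same classification holds under the restriction to unit costs, and also under the restriction to pure instances.*

*Proof.* Membership in NP is clear. For hardness, apply Theorem 1(i) or (ii) with the largest length in $L$, or with any length $\ell\ge7$ in $L$ if $L$ is infinite. All cases below the threshold have $\Delta\le2$ or fall under Theorem 2. ∎

## 5 Conclusion

With edge costs or forced edges, the longest allowed cycle and the degree bound determine the complexity of reconnecting cycle habitats, on general and on planar graphs. For pure unit-cost instances with a single length $\ell$, Theorems 1(iii) and 2 leave six pairs $(\ell,\Delta)$ undecided: $(3,5)$, $(4,4)$, and $(6,3)$ on general graphs, and $(5,4)$, $(7,3)$, and $(8,3)$ on planar graphs. Our junctions for these pairs leave too little room for guards, and we do not know whether they are hard.
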